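# Functions with concave Busemann supports on Hadamard manifolds: a Motzkin theorem and minimization at the convex rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every subgradient of a convex function on a Hadamard manifold yields a global lower bound by a negative multiple of a Busemann function. We determine all functions with this property. They are exactly the functions whose proximal maps are single-valued for every step size. Among locally Lipschitz functions, they are also characterized by a pointwise second-order inequality. Unless the manifold is flat, the class contains nonconvex functions. We prove that its members can nevertheless be minimized to accuracy $\varepsilon$ with $\varepsilon^{-2-o(1)}$ subgradient evaluations in the Lipschitz case and $\varepsilon^{-1/2-o(1)}$ gradient evaluations in the smooth case. Both exponents are optimal already for convex functions. The same rates follow for Euclidean functions that become convex after an unknown smooth change of variables.

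## 1 Introduction

Busemann functions are the usual substitutes for affine functions on a Hadamard manifold. In Euclidean space, the negative of a Busemann function is again a Busemann function. Curvature breaks this symmetry, so there are two ways to support a function from below: by convex Busemann functions, or by their concave negatives.

Convex supports lead to horospherically convex optimization [9, 16], whose objectives form a subclass of the geodesically convex functions. Conjugates built from Busemann functions are studied in [3, 18], and a projection method in [12]. Concave supports are the subject of Ferreira, Gonçalves, Louzeiro, Németh and Zhu [15]. They prove that a convex function $f$ satisfies
$$f(p)\ge f(q)-\|s\|B_{q,s}(p)\qquad\text{for all }p,q\text{ and all }s\in\partial f(q),\tag{1}$$
and they use this to obtain a DC algorithm with convex subproblems. If (1) is to replace the classical subgradient inequality, two questions arise. Which functions satisfy it? How much of convex optimization follows from it alone?

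In this paper we answer both. Inequality (1) holds if and only if all proximal maps of $f$ are single-valued (Theorem 7). For locally Lipschitz $f$, it holds globally as soon as it holds to second order at each point (Theorem 8). Neither theorem needs a growth condition or a lower curvature bound. On every nonflat Hadamard manifold, (1) is strictly weaker than convexity.

Our main result, Theorem 11, shows that (1) alone gives the convex oracle complexities up to a subpolynomial factor. Let $D$ bound the distance from the initial sublevel set to the minimizers, and let $\zeta=1+D/r$, where $r$ is a curvature scale. Up to that factor, the number of oracle calls is
$$\zeta\,(GD/\varepsilon)^2\quad\text{for $G$-Lipschitz }f,\qquad\qquad \zeta+\sqrt{\zeta LD^2/\varepsilon}\quad\text{for $L$-smooth }f.$$
These bounds have the form of those known for geodesically convex functions [8, 19, 26]. The proof also applies to hidden convex problems with a smooth change of variables. To our knowledge, the best earlier rates for methods that do not know the change of variables are $\tilde O(\varepsilon^{-3})$ and $\tilde O(\varepsilon^{-1})$ [14].

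The main idea is that the concavity of the support in (1) is proportional to $\|s\|$, while a proximal step of size $\lambda$ produces a subgradient proportional to $1/\lambda$. The step size therefore cancels, and on a small ball all proximal maps are almost nonexpansive, however large $\lambda$ is. We compute them recursively, each from one with a smaller step.

Theorem 7 extends the Bunt–Motzkin theorem on Chebyshev sets and its Euclidean version for functions [24]; see [6] for an early geometric version for sets. Its fixed point argument comes from the theory of suns [23]. Local-to-global results related to Theorem 8 are known for submanifolds of hyperbolic and symmetric spaces [11, 13]. The algorithm uses randomized multilevel estimators [4], applied to convex proximal maps in [1]. It also uses accelerated proximal iterations [20] and restarts on small balls, as in [10].

Section 2 collects basic results, and Section 3 treats Busemann functions. Section 4 contains the two characterizations and examples. Section 5 presents and analyzes the algorithm, and Section 6 concludes. Three standard lemmas are proved in the Appendix.

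### 1.1 Notation

We write $u_+=\max\{u,0\}$ and $\Pi_\Omega$ for the Euclidean projection onto a closed convex set $\Omega$. Functions with values in $\mathbb R\cup\{+\infty\}$ are assumed proper, and lsc means lower semicontinuous. For $A\ge16$ we put
$$\omega(A)=\exp\big(C\sqrt{\ln A\,\ln\ln A}\big)=A^{o(1)},$$
where $C$ is an absolute constant that may increase from line to line.

## 2 Basic results about Hadamard manifolds

Throughout, $\mathbb M$ is a finite-dimensional Hadamard manifold with distance $d$, and $\log_q=\exp_q^{-1}$. All singular values of the differential of $\exp_q$ are at least $1$. We use the comparison inequalities [5]
$$d^2(p,y)\ge d^2(q,p)+d^2(q,y)-2\langle\log_qp,\log_qy\rangle,\tag{2}$$
$$d^2(y,m)\le\tfrac12d^2(y,p)+\tfrac12d^2(y,z)-\tfrac14d^2(p,z),\tag{3}$$
where $m$ is the midpoint of $p$ and $z$.

### 2.1 Subdifferentials

For $q\in\operatorname{dom}f$, the Fréchet subdifferential $\partial f(q)$ is the convex set of vectors $s\in T_q\mathbb M$ such that
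$$f(p)\ge f(q)+\langle s,\log_qp\rangle+o(d(p,q)).$$
For convex $f$ it is the usual subdifferential.

For locally Lipschitz $f$, the Clarke subdifferential $\partial^cf(q)\supset\partial f(q)$ is the convex hull of the limits of gradients at points tending to $q$. Its sum and chain rules [7, Chapter 2] apply through charts. We call $q$ *critical* if $0\in\partial^cf(q)$. The following lemma is a form of the mountain pass theorem.

**Lemma 1.** Let $\psi:\mathbb M\to\mathbb R$ be locally Lipschitz and coercive. If every critical point of $\psi$ is a strict local minimizer, then $\psi$ has exactly one critical point, and it is the global minimizer.

### 2.2 Admissible scales

**Definition 2.** A number $r>0$ is *admissible* for $S\subset\mathbb M$ if the following hold for every $o\in S$.

1. The sectional curvature is at least $-1/r^2$ on the ball of radius $2r$ about $o$.
2. For $x,w\in T_o\mathbb M$ with $\|x\|\le r$, the curve $t\mapsto\exp_o(x+tw)$ has, at $t=0$, speed at most $2\|w\|$ and covariant acceleration at most $\|w\|^2/r$.

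By compactness, every bounded set has an admissible scale.

On the manifold $\mathcal P(n)$ of positive definite matrices with the affine-invariant metric, $r=1/10$ is admissible for every $S$ and every $n$. Indeed, the curvature is at least $-1/2$. At $o=I$ the curve is $c(t)=e^{x+tw}$, with acceleration $c''-c'c^{-1}c'$. The exponential series bounds the speed by $e^{2r}\|w\|$ and the acceleration by $(e^{2r}+e^{4r})\|w\|^2$.

After rescaling, hyperbolic $n$-space is totally geodesic in $\mathcal P(n+1)$. So in constant curvature $-\kappa$, an absolute multiple of $1/\sqrt\kappa$ is admissible.

### 2.3 Two Euclidean iterations

Let $\Omega$ be a closed Euclidean ball. The next lemmas are standard estimates for stochastic approximation and for the accelerated method of [2].

**Lemma 3.** Let $p\in\Omega$, $\mu>0$, and suppose $\langle V(x),x-p\rangle\ge\mu\|x-p\|^2$ on $\Omega$. Suppose that at each $x\in\Omega$ we can sample a vector $w$ with $\|\mathbb Ew-V(x)\|\le\beta$ and $\mathbb E\|w\|^2\le\sigma^2$. Then $N\ge1$ samples yield $x_N\in\Omega$ with
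$$\mathbb E\|x_N-p\|^2\le\frac{\beta^2}{\mu^2}+\frac{4\sigma^2}{\mu^2N}.$$

**Lemma 4.** Let $Q\ge1$ and $N=\lceil8\sqrt Q\rceil$. Let $\varphi$ be differentiable on $\Omega$, with minimizer $z^*\in\Omega$, and suppose
$$\tfrac1{2Q}\|z-z'\|^2\le\langle\nabla\varphi(z)-\nabla\varphi(z'),z-z'\rangle\le2\|z-z'\|^2\qquad(z,z'\in\Omega).$$
Starting from $z_0\in\Omega$, $N$ evaluations of $\nabla\varphi$ at points of $\Omega$, each with error at most $\delta$, yield $z_N\in\Omega$ with
$$\|z_N-z^*\|\le\tfrac12\big(\|z_0-z^*\|+\delta N^2\big).$$

## 3 Busemann functions and their approximations

For $s\in T_q\mathbb M$ let $y_t=\exp_q(ts)$. As in [15], put $B_{q,s}(p)=\lim_{t\to\infty}\big(d(p,y_t)-t\|s\|\big)$. Define
$$b_{q,s}=\|s\|B_{q,s},\qquad b^t_{q,s}(p)=\frac{d^2(p,y_t)-t^2\|s\|^2}{2t}\quad(t>0).$$
The function $b_{q,s}$ is convex, $\|s\|$-Lipschitz and of class $C^2$ [17]. The function $b^t_{q,s}(p)$ is smooth in all its arguments. Both vanish at $q$ and have gradient $-s$ there. For any function $f$ and any $q\in\operatorname{dom}f$,
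$$q\text{ minimizes }f+\tfrac1{2t}d^2(\cdot,y_t)\iff f\ge f(q)-b^t_{q,s}.\tag{4}$$

**Lemma 5.** Fix $q$ and $s$, and omit them from the notation.

1. The map $t\mapsto b^t(p)$ is nonincreasing and tends to $b(p)$ as $t\to\infty$.
2. $b^t(p)\ge d^2(p,q)/(2t)-\langle s,\log_qp\rangle$.
3. $b^t(p)>b(p)$ for $p\ne q$. Moreover, for each $t$ there is $c>0$ such that $b^t(p)-b(p)\ge c\,d^2(p,q)$ for $p$ near $q$.

*Proof.* For $t<T$, the triangle and Cauchy–Schwarz inequalities give
$$\frac{d^2(p,y_T)}T\le\frac{d^2(p,y_t)}t+\frac{d^2(y_t,y_T)}{T-t}.$$
This says $b^T(p)\le b^t(p)$. The limit follows by factoring the difference of squares in $b^t$. Item 2 is (2).

Let $m(p)$ be the midpoint of $p$ and $y_{2t}$. The map $m$ is a diffeomorphism of $\mathbb M$, and $m(q)=y_t$. By item 1 and (3),
$$b^t(p)-b(p)\ge b^t(p)-b^{2t}(p)=\frac{d^2(p,y_t)+d^2(y_t,y_{2t})}{2t}-\frac{d^2(p,y_{2t})}{4t}\ge\frac{d^2(m(p),m(q))}t .$$
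This proves item 3. ∎

## 4 Characterization of the functions with Busemann supports

**Definition 6.** An lsc function $f:\mathbb M\to\mathbb R\cup\{+\infty\}$ is *Busemann-supported* if $f\ge f(q)-b_{q,s}$ for every $q\in\operatorname{dom}f$ and every $s\in\partial f(q)$.

Convex lsc functions are Busemann-supported by [15, Theorem 15]. Our first theorem identifies the whole class.

**Theorem 7.** For an lsc function $f:\mathbb M\to\mathbb R\cup\{+\infty\}$, the following are equivalent.

1. $f$ is Busemann-supported.
2. For all $\lambda>0$ and $y\in\mathbb M$, the function $f+d^2(\cdot,y)/(2\lambda)$ has exactly one minimizer, denoted $\operatorname{prox}_\lambda(y)$.
3. For all $\lambda>0$, the Moreau envelope $e_\lambda(y)=\inf_p\{f(p)+d^2(p,y)/(2\lambda)\}$ is finite and of class $C^1$.

*Proof.* **1 ⇒ 2.** Take $o\in\operatorname{dom}f$. For large $K$, the minimum of $f+Kd^2(\cdot,o)$ on the closed unit ball about $o$ is attained in the interior. So $f$ has a subgradient somewhere, and hence a Lipschitz minorant. The proximal objective is therefore coercive and has a minimizer $q$.

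By (4), $s=\lambda^{-1}\log_qy$ belongs to $\partial f(q)$. For $p\ne q$, Lemma 5 gives
$$f(p)\ge f(q)-b_{q,s}(p)>f(q)-b^\lambda_{q,s}(p).$$
Thus $q$ is the only minimizer.

**2 ⇒ 3.** For every $\Lambda>0$ we have $f\ge e_\Lambda(o)-d^2(\cdot,o)/(2\Lambda)$. Taking $\Lambda$ large shows that $\operatorname{prox}_\lambda(y)$ stays bounded when $(y,\lambda)$ ranges over a compact subset of $\mathbb M\times(0,\infty)$. Lower semicontinuity and uniqueness then make it continuous in $(y,\lambda)$.

With $q=\operatorname{prox}_\lambda(y)$ and $q'=\operatorname{prox}_\lambda(y')$, we have
$$d^2(q',y')-d^2(q',y)\le2\lambda\big(e_\lambda(y')-e_\lambda(y)\big)\le d^2(q,y')-d^2(q,y).\tag{5}$$
Hence $e_\lambda$ has the continuous gradient $-\lambda^{-1}\log_y\operatorname{prox}_\lambda(y)$.

**3 ⇒ 2.** Finiteness of $e_{2\lambda}(y)$ makes the proximal objective coercive, so it has a minimizer. For any minimizer $q$, the function $f(q)+d^2(q,\cdot)/(2\lambda)$ touches $e_\lambda$ from above at $y$. Thus $\log_yq=-\lambda\operatorname{grad}e_\lambda(y)$, which determines $q$.

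**2 ⇒ 1.** First let $q=\operatorname{prox}_\lambda(y)$, $s=\lambda^{-1}\log_qy$ and $y_t=\exp_q(ts)$. By (4) and Lemma 5, the set
$$I=\{t>0:\operatorname{prox}_t(y_t)=q\}$$
is either $(0,\infty)$ or an interval $(0,\tau]$. Suppose it is $(0,\tau]$. For $T>\tau$ close to $\tau$, the continuous map
$$z\mapsto\exp_{y_\tau}\Big(-\frac{T-\tau}\tau\log_{y_\tau}\operatorname{prox}_T(z)\Big)$$
sends the closed unit ball about $y_\tau$ into itself. By Brouwer's theorem it has a fixed point $z$.

Put $q'=\operatorname{prox}_T(z)$ and $s'=T^{-1}\log_{q'}z$. The fixed point equation says that $y_\tau=\exp_{q'}(\tau s')$. Since $b^\tau_{q',s'}\ge b^T_{q',s'}$, (4) gives $q'=\operatorname{prox}_\tau(y_\tau)=q$. Then $s'=s$ and $z=y_T$, so $T\in I$, a contradiction. Therefore $I=(0,\infty)$, and letting $t\to\infty$ in (4) gives $f\ge f(q)-b_{q,s}$. In particular, $f$ has a Lipschitz minorant.

Now let $q\in\operatorname{dom}f$ and $s\in\partial f(q)$ be arbitrary. Put
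$$y_\lambda=\exp_q(\lambda s),\quad q_\lambda=\operatorname{prox}_\lambda(y_\lambda),\quad s_\lambda=\lambda^{-1}\log_{q_\lambda}y_\lambda,\quad\delta_\lambda=d(q_\lambda,q).$$
Minimality of $q_\lambda$ and Lemma 5(2) give
$$\frac{\delta_\lambda^2}{2\lambda}\le f(q)+\langle s,\log_qq_\lambda\rangle-f(q_\lambda).$$
The Lipschitz minorant shows that $\delta_\lambda\to0$ as $\lambda\to0$. The right side is then at most $o(\delta_\lambda)$, so $\delta_\lambda=o(\lambda)$. Since $\log$ is smooth, $(q_\lambda,s_\lambda)\to(q,s)$.

By the first part, $f\ge f(q_\lambda)-b^t_{q_\lambda,s_\lambda}$ for all $t$. Let $\lambda\to0$, using lower semicontinuity, and then let $t\to\infty$. ∎

The next theorem shows that, like convexity, the property can be tested infinitesimally.

**Theorem 8.** A locally Lipschitz function $f:\mathbb M\to\mathbb R$ is Busemann-supported if and only if
$$\liminf_{p\to q}\frac{f(p)-f(q)+b_{q,s}(p)}{d^2(p,q)}\ge0\qquad\text{for all }q\in\mathbb M,\ s\in\partial^cf(q).\tag{6}$$
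In that case $\partial^cf=\partial f$. In particular, a $C^2$ function is Busemann-supported if and only if, at every $q$,
$$\operatorname{Hess}f(q)+\operatorname{Hess}b_{q,\operatorname{grad}f(q)}(q)\succeq0 .$$

*Proof.* Let $f$ be Busemann-supported, and let $s$ be a limit of gradients $s_k$ at points $q_k\to q$. The inequalities $f\ge f(q_k)-b^1_{q_k,s_k}$ pass to the limit, so $s\in\partial f(q)$. Taking convex hulls gives $\partial^cf=\partial f$, and (6) follows.

Conversely, assume (6). For $y\in\mathbb M$ and $a\in\mathbb R$, consider
$$\psi(p)=d^2(p,y)+(f(p)-a)_+^2 .$$
This function is coercive whatever the growth of $f$. Suppose that a point $q$ satisfies
$$t:=f(q)-a>0,\qquad s:=t^{-1}\log_qy\in\partial^cf(q).\tag{7}$$
Convexity of $u\mapsto u_+^2$ gives
$$\psi(p)-\psi(q)\ge2t\big(f(p)-f(q)+b^t_{q,s}(p)\big).$$
By (6) and Lemma 5(3), $q$ is a strict local minimizer of $\psi$.

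Every critical point $q$ of $\psi$ satisfies $\log_qy\in(f(q)-a)_+\,\partial^cf(q)$. So either (7) holds, or $q=y$ and $\psi(q)=0$. In both cases $q$ is a strict local minimizer. By Lemma 1, every point satisfying (7) is the global minimizer of $\psi$.

Now fix $q$, $s\in\partial^cf(q)$ and $t>0$. Choose $y=\exp_q(ts)$ and $a=f(q)-t$, so that (7) holds. For fixed $p$ and large $t$, the inequality $\psi(p)\ge\psi(q)$ reads
$$b^t_{q,s}(p)+f(p)-f(q)+\frac{(f(p)-f(q))^2}{2t}\ge0 .$$
Letting $t\to\infty$ gives the support inequality. The last assertion of the theorem follows from Taylor's formula. ∎

In constant curvature $-1$, the Hessian condition is
$$\operatorname{Hess}f(w,w)\ge-\|\operatorname{grad}f\|\,\|w^\perp\|^2,$$
where $w^\perp$ is the component of $w$ orthogonal to the gradient.

**Corollary 9.** If $\mathbb M$ is not flat, it carries a $C^2$ Busemann-supported function that is not convex.

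*Proof.* Let $B=B_{o,v}$ with $v\ne0$, and let $s=-\operatorname{grad}B(q)$. The ray from $q$ in direction $s$ is asymptotic to the ray defining $B$. Hence $b_{q,s}=B-B(q)$ [5, II.8], and $-B$ is Busemann-supported.

If every such $-B$ were convex, every field $\operatorname{grad}B$ would be parallel. These fields span each tangent space, so the curvature tensor would vanish. ∎

**Remark 1.** Proposition 18 of [15] asserts that a Busemann support at each point implies convexity. Its proof applies [15, Theorem 15] to a function not yet known to be convex. Corollary 9 shows that this implication fails, for $\sigma=0$, on every nonflat Hadamard manifold. Theorem 15 of [15] is unaffected.

Definition 6 must involve all subgradients. In the hyperbolic plane, with $v\ne0$, the function $\max\{-B_{q,v},-B_{q,-v}\}$ has a Busemann support at each point. Yet it has the subgradient $0$ at $q$, which is not a minimizer.

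### 4.1 Examples

**Example 1.** In the upper half-space model of hyperbolic space, let $E=E_0\times\{1\}$, where $E_0$ is a compact convex Euclidean set with more than one point. The set $E$ lies in a horosphere and is not geodesically convex. The formula
$$\cosh d\big((u,1),(x,h)\big)=1+\frac{\|u-x\|^2+(1-h)^2}{2h}$$
shows that every point has a unique nearest point in $E$.

For $e\in E$, the function $d(\cdot,e)+d^2(\cdot,y)/(2\lambda)$ has a unique minimizer, and its minimum increases strictly with $d(y,e)$. By Theorem 7, $d(\cdot,E)$ is Busemann-supported. It is coercive and $1$-Lipschitz, and its set of minimizers is not convex.

**Example 2.** Write $X\in\mathcal P(n)$ as $X=W\Lambda W^T$, with $W$ unit lower triangular and $\Lambda=\operatorname{Diag}(e^{z(X)})$. In these coordinates the metric is
$$\|dz\|^2+2\|\Lambda^{-1/2}W^{-1}dW\Lambda^{1/2}\|_F^2 .$$
Hence $d(X,Y)\ge\|z(X)-z(Y)\|$, with equality exactly when $X$ and $Y$ have the same factor $W$. For convex $\phi:\mathbb R^n\to\mathbb R$, the proximal problem for $\phi\circ z$ therefore reduces to the Euclidean one for $\phi$ and has a unique solution. Thus every convex function of the logarithms of the Cholesky pivots is Busemann-supported.

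## 5 A multilevel proximal algorithm

Let $f:\mathbb M\to\mathbb R$ be locally Lipschitz with $f^*=\inf f>-\infty$. Fix $p_0$ and let $S=\{f\le f(p_0)\}$. An oracle call at $q$ returns $f(q)$ and an element of $\partial^cf(q)$, given by a fixed measurable selection. We make three assumptions.

- **(A1)** The number $r$ is admissible for $S$.
- **(A2)** For every $o\in S$, the function $F=f\circ\exp_o$ satisfies
$$F(u)\ge F(x)+\langle s,u-x\rangle-\frac{10}r\|s\|\,\|u-x\|^2$$
whenever $\|x\|,\|u\|\le r$ and $s\in\partial^cF(x)$.
- **(A3)** There is $D>0$ such that $f(q)-f^*\le D\|s\|$ for all $q\in S$ and $s\in\partial^cf(q)$.

Assumption (A2) is a homogeneous form of the inequality defining primal lower nice functions [22].

**Proposition 10.** Let $f$ be locally Lipschitz and Busemann-supported. Suppose that (A1) holds and that every point of $S$ is within distance $D$ of a minimizer. Then (A2) and (A3) hold.

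*Proof.* By Theorem 8, the support inequality holds for Clarke subgradients. Evaluating it at a nearest minimizer gives (A3).

For (A2), put $q=\exp_ox$. Then $s=(d\exp_o)_x^*v$ for some $v\in\partial^cf(q)$, and $\|v\|\le\|s\|$. If $v=0$, then $q$ minimizes $f$ and there is nothing to prove. Otherwise let
$$y=\exp_q(rv/\|v\|),\qquad k(u)=\tfrac12d^2(\exp_ou,y).$$
Lemma 5 with $t=r/\|v\|$ gives
$$F(u)\ge F(x)-\frac{\|v\|}r\big(k(u)-k(x)\big),\qquad\text{and}\qquad-\frac{\|v\|}r\nabla k(x)=s.$$
For $\|u\|\le r$ we have $d(\exp_ou,y)\le3r$. By (A1) and Hessian comparison, the Hessian of $\frac12d^2(\cdot,y)$ at $\exp_ou$ is at most $3\coth3<4$. The chain rule and (A1) give $\nabla^2k\preceq(16+3)I$. Taylor's formula now yields (A2). ∎

The following theorem is our main result.

**Theorem 11.** Assume (A1)–(A3), and let $\zeta=1+D/r$.

**(a)** Suppose $f$ is $G$-Lipschitz on the $r$-neighborhood of $S$. Let $0<\varepsilon\le GD/2$ and $A=8GD/\varepsilon$. Then Algorithm 1 returns a random point $p$ with $\mathbb Ef(p)-f^*\le\varepsilon$. The expected number of oracle calls is at most
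$$\zeta A^2\,\omega(A).$$

**(b)** Suppose $\operatorname{grad}f$ is $L$-Lipschitz on that neighborhood. Let $0<\varepsilon\le2LD^2$ and $A=40LD^2/\varepsilon$. Then Algorithm 1 is deterministic and returns $p$ with $f(p)-f^*\le\varepsilon$. The number of oracle calls is at most
$$\big(\zeta+\sqrt{\zeta A}\big)\,\omega(A).$$

By Proposition 10, the theorem applies to every locally Lipschitz Busemann-supported function with bounded $S$. On hyperbolic space and on $\mathcal P(n)$, the bounds do not depend on the dimension.

### 5.1 The algorithm

**Algorithm 1.**

**Step 0.** Set $k=0$ and
$$Q=\big\lceil e^{\sqrt{\ln A\ln\ln A}}\big\rceil,\qquad\rho=\min\Big\{D,\frac r{80Q}\Big\},\qquad\eta=\frac{\varepsilon\rho}{4D},\qquad K=\Big\lceil\frac{2D}\rho\ln A\Big\rceil.$$

**Step 1.** Let $F=f\circ\exp_{p_k}$ and $\Omega=\{x\in T_{p_k}\mathbb M:\|x\|\le\rho\}$. In case (b), if $\|\operatorname{grad}f(p_k)\|\ge L\rho$, set $x=-\rho\operatorname{grad}f(p_k)/\|\operatorname{grad}f(p_k)\|$. In all other cases, use Lemma 13 or Lemma 14 to compute $x\in\Omega$ with
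$$\mathbb EF(x)\le\min_\Omega F+\eta.\tag{8}$$

**Step 2.** Let $p_{k+1}$ be whichever of $p_k$ and $\exp_{p_k}x$ has the smaller value of $f$. If $k+1=K$, return it. Otherwise increase $k$ by one and go to Step 1.

All iterates lie in $S$. Since $A\ge16$, we have $Q\ge4$.

Step 1 relies on the next lemma, whose constants do not depend on $\lambda$.

**Lemma 12.** For $\lambda>0$ and $y\in\Omega$, the function $F+\|\cdot-y\|^2/(2\lambda)$ has a unique minimizer $P_\lambda(y)$ on $\Omega$. For $u,y'\in\Omega$, with $x=P_\lambda(y)$ and $x'=P_\lambda(y')$,
$$\lambda\big(F(u)-F(x)\big)\ge\langle y-x,u-x\rangle-\tfrac1{4Q}\|u-x\|^2,\tag{9}$$
$$\big(1-\tfrac1{2Q}\big)\|x-x'\|^2\le\langle y-y',x-x'\rangle.\tag{10}$$
Moreover, the map
$$T(x)=P_\lambda\big(\tfrac1Qy+(1-\tfrac1Q)x\big)\tag{11}$$
is a contraction of $\Omega$ with factor $1-\frac1{2Q}$, and its fixed point is $P_{Q\lambda}(y)$.

*Proof.* Let $x$ be any minimizer. Then $(y-x)/\lambda=s+\nu x$, where $s\in\partial^cF(x)$, $\nu\ge0$, and $\nu=0$ unless $\|x\|=\rho$. Hence
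$$\|s\|\le\frac{2\rho}\lambda+\nu\rho,\qquad-\nu\langle x,u-x\rangle\ge\frac\nu2\|u-x\|^2\quad(u\in\Omega).$$
Since $10\rho/r\le1/(8Q)$, assumption (A2) gives
$$F(u)-F(x)\ge\frac1\lambda\langle y-x,u-x\rangle+\Big(\frac\nu2-\frac\nu{8Q}-\frac1{4Q\lambda}\Big)\|u-x\|^2.$$
This implies (9). Adding two instances of (9) gives (10) for arbitrary minimizers. Taking $y=y'$ gives uniqueness.

By (10), $P_\lambda$ is monotone and $\frac{2Q}{2Q-1}$-Lipschitz. So $T$ has Lipschitz constant at most $\frac{2Q-2}{2Q-1}\le1-\frac1{2Q}$.

Finally, let $p=P_{Q\lambda}(y)$ and $z=\frac1Qy+(1-\frac1Q)p$. Up to a constant independent of $u$,
$$\|u-z\|^2=\tfrac1Q\|u-y\|^2+(1-\tfrac1Q)\|u-p\|^2.$$
Thus $p$ minimizes $F+\|\cdot-z\|^2/(2\lambda)$ on $\Omega$, which says $T(p)=p$. ∎

### 5.2 Convergence analysis

In each of the next two lemmas, the number $J$ of levels satisfies $Q^J\le QA$. By the choice of $Q$,
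$$J\le1+\sqrt{\ln A/\ln\ln A},\qquad J\ln Q=O(\ln A),\qquad Q^4\,\big(O(\ln A)\big)^{2J+2}\le\omega(A).\tag{12}$$

**Lemma 13.** In case (a), a random point satisfying (8) can be computed with at most $A^2\omega(A)$ oracle calls in expectation.

*Proof.* The subgradients of $F$ on $\Omega$ have norm at most $2G$, and $2G\rho=A\eta$. Put $\lambda_j=Q^j\rho/(2G)$. For a positive integer $m$, call a random point of $\Omega$ an *$m$-estimate* of $p$ if its mean squared distance from $p$ is at most $\rho^2/m$.

We claim that, for every $y\in\Omega$, an $m$-estimate of $P_{\lambda_j}(y)$ can be computed at expected cost at most
$$144\,m\,\big(40\,Q\,H_j(m)\big)^{2j},\qquad\text{where }H_j(m)=\log_2\big((16Q^2)^jm\big).\tag{13}$$
For $j=0$ this bound is read as $144m$.

*Level zero.* Let $p=P_{\lambda_0}(y)$ and $V(x)=\lambda_0s+x-y$, where $s$ is the subgradient of $F$ supplied by the oracle at $x$. Then $\|V(x)\|\le3\rho$. Add (9) at $p$, with $u=x$, to $\lambda_0$ times (A2) at $x$, with $u=p$. This gives
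$$\langle V(x),x-p\rangle\ge\big(1-\tfrac3{8Q}\big)\|x-p\|^2\ge\tfrac12\|x-p\|^2.$$
Lemma 3 with $\beta=0$, $\sigma=3\rho$ and $N=144m$ proves the claim for $j=0$.

*From level $j$ to level $j+1$.* Let $T$ be the map (11) with $\lambda=\lambda_j$. The field $V(x)=x-T(x)$ satisfies the hypothesis of Lemma 3 with $p=P_{\lambda_{j+1}}(y)$ and $\mu=1/(2Q)$.

Let $H=\lceil\log_2(8Q^2m)\rceil$. To sample $V(x)$, draw $i\in\{1,\dots,H\}$ with probability $2^{-i}$, and draw no index with the remaining probability. Set
$$w=x-Z_0-2^i(Z_i-Z_{i-1}),$$
omitting the last term if no index is drawn. Here each $Z_l$ denotes a fresh $2^l$-estimate of $T(x)$, computed at level $j$.

The expectation telescopes to $\mathbb Ew=x-\mathbb EZ_H$, so we may take $\beta^2=2^{-H}\rho^2$. Also $\mathbb E\|Z_i-Z_{i-1}\|^2\le6\cdot2^{-i}\rho^2$, whence
$$\mathbb E\|w\|^2\le8\rho^2+12H\rho^2\le20H\rho^2.$$
With $N=640HQ^2m$, each of the two terms in Lemma 3 is at most $\rho^2/(2m)$. We thus obtain an $m$-estimate of $p$.

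We have $H\le H_{j+1}(m)$, and $H_j(2^i)\le H_{j+1}(m)$ for $i\le H$. So the expected cost of one sample is at most
$$\big(1+\tfrac32H\big)\cdot144\,\big(40QH_{j+1}(m)\big)^{2j}.$$
Since $N(1+\frac32H)\le(40QH)^2m$, the claim follows.

*From proximal points to function values.* Let $J=\lceil\log_QA\rceil$ and $y_J=0$. For $j=J,\dots,0$, let $y_{j-1}$ be an $m_j$-estimate of $x_j=P_{\lambda_j}(y_j)$, where $m_j=Q^{2(J-j)+2}$. We return $y_{-1}$.

The definition of $P_\lambda$ and the bound $2G\rho\le Q^J\eta$ give
$$F(x_J)\le\min_\Omega F+\frac{\rho^2}{2\lambda_J}\le\min_\Omega F+\frac\eta2,$$
$$\mathbb E\big[F(x_{j-1})-F(x_j)\big]\le\frac{\rho^2}{2m_j\lambda_{j-1}}\le\frac\eta{2Q^{J-j+1}}\qquad(1\le j\le J).$$
The Lipschitz bound gives
$$\mathbb E\big[F(y_{-1})-F(x_0)\big]\le\frac{2G\rho}{\sqrt{m_0}}\le\frac\eta Q.$$
As $Q\ge4$, these errors sum to less than $\eta$.

By (13), the expected cost is at most $144(J+1)Q^{2J+2}(40\bar H)^{2J}$, where $\bar H=\log_2(16^JQ^{2J+2})=O(\ln A)$. Since $Q^{2J+2}\le Q^4A^2$, (12) completes the proof. ∎

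**Lemma 14.** In case (b), suppose $\|\operatorname{grad}f(p_k)\|<L\rho$. A point satisfying (8) can be computed deterministically with at most $(1+\sqrt{A\rho/D})\,\omega(A)$ oracle calls.

*Proof.* On the ball of radius $\rho$ about $p_k$ we have $\|\operatorname{grad}f\|\le2L\rho$. By (A1), $F$ is $4L\rho$-Lipschitz on $\Omega$, and $\nabla F$ has Lipschitz constant at most $4L+2L\rho/r\le5L$.

Put $\lambda_j=Q^j/(10L)$. For a positive integer $a$, let $C_j(a)$ be the cost, maximized over $y\in\Omega$, of finding a point of $\Omega$ within $2^{-a}\rho$ of $P_{\lambda_j}(y)$.

The point $P_{\lambda_0}(y)$ is the fixed point of the $\frac12$-contraction $x\mapsto\Pi_\Omega(y-\lambda_0\nabla F(x))$. Iterating from $0$ gives $C_0(a)\le a$.

To pass to level $j+1$, write $\lambda=\lambda_j$ and define on $\Omega$
$$\varphi(z)=\min_{u\in\Omega}\Big\{\lambda F(u)+\tfrac12\|u-z\|^2\Big\}+\frac{\|z-y\|^2}{2(Q-1)}.$$
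The argument of (5) gives
$$\nabla\varphi(z)=z-P_\lambda(z)+\frac{z-y}{Q-1}.$$
By (10), $\varphi$ satisfies the hypothesis of Lemma 4, because
$$\frac1{Q-1}-\frac1{2Q-1}\ge\frac1{2Q}\qquad\text{and}\qquad1+\frac1{Q-1}\le2.$$
By Lemma 12, $\nabla\varphi$ vanishes at $z^*=\frac1Qy+(1-\frac1Q)P_{Q\lambda}(y)$.

Let $N=\lceil8\sqrt Q\rceil$ and $l=\lceil\log_2(4N^2)\rceil$. Starting from $0$, apply Lemma 4 successively $a+2$ times, evaluating $P_\lambda$ with error at most $\delta=2^{-a-l}\rho$. The resulting point $z$ satisfies
$$\|z-z^*\|\le2^{-a-2}\rho+\delta N^2\le2^{-a-1}\rho.$$
Hence $\Pi_\Omega\big((Qz-y)/(Q-1)\big)$ is within $2^{-a}\rho$ of $P_{Q\lambda}(y)$. We obtain $C_{j+1}(a)\le N(a+2)\,C_j(a+l)$, and so
$$C_J(a)\le(9\sqrt Q)^J(a+Jl+2)^{J+1}.$$

Take the least $J\ge0$ with $Q^J\ge A\rho/D$, and let $a=\lceil\log_2A\rceil$. Then $\lambda_J\ge\rho^2/\eta$, so $F(P_{\lambda_J}(0))\le\min_\Omega F+\eta/2$. Replacing $P_{\lambda_J}(0)$ by its approximation adds at most $4L\rho^2/A\le\eta/2$. The cost bound follows from $Q^{J/2}\le\sqrt Q\,(1+\sqrt{A\rho/D})$ and (12). ∎

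*Proof of Theorem 11.* Put $\Delta_k=f(p_k)-f^*$. We first show that
$$\min_\Omega F\le f(p_k)-\frac\rho{2D}\Delta_k.\tag{14}$$
Let $q$ minimize $f+\frac{\Delta_k}{2D}d(p_k,\cdot)$ on the closed ball of radius $\rho$ about $p_k$. If $q$ lies on the boundary, comparison with $p_k$ gives (14). Otherwise $q\in S$, and $\partial^cf(q)$ contains a vector of norm at most $\Delta_k/(2D)$. Then (A3) gives $f(q)-f^*\le\Delta_k/2$, and (14) follows from $\rho\le D$.

When the gradient step in Step 1 is taken, it decreases $f$ by at least $\frac\rho2\|\operatorname{grad}f(p_k)\|\ge\frac\rho{2D}\Delta_k$. So in every case
$$\mathbb E\Delta_{k+1}\le\Big(1-\frac\rho{2D}\Big)\mathbb E\Delta_k+\eta,\qquad\text{and hence}\qquad\mathbb E\Delta_K\le\frac{\Delta_0}A+\frac\varepsilon2.$$

In case (a), (A3) gives $\Delta_0\le GD$. In case (b), a gradient step of size $1/L$ from $p_0$ stays in $S$ and shows that $\|\operatorname{grad}f(p_0)\|^2\le2L\Delta_0$. With (A3), this gives $\Delta_0\le2LD^2$. In both cases $\Delta_0/A\le\varepsilon/2$.

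Finally, $K\le3(D/\rho)\ln A$ and $D/\rho\le80Q\zeta$. Multiplying $K$ by the costs in Lemmas 13 and 14 gives the stated bounds. ∎

**Remark 2.** The exponents $2$ and $1/2$ cannot be lowered in a dimension-free bound. They are already necessary for convex functions on Euclidean spaces [21, 25]. The hard instances acquire bounded sublevel sets when a penalty is added outside a ball containing their minimizers.

### 5.3 Hidden convexity

Theorem 11 uses only (A1)–(A3), and these also arise in flat space.

**Corollary 15.** Let $f=h\circ c$, where $h:\mathbb R^n\to\mathbb R$ is convex and $c$ is a diffeomorphism of $\mathbb R^n$. Suppose that $c'$ is $\beta$-Lipschitz with $\beta>0$, that $\|c'(x)^{-1}\|\le1/m$ for all $x$, and that $S$ is bounded. Then Theorem 11 holds with $r=20m/\beta$ and any positive $D\ge\operatorname{diam}c(S)/m$. The algorithm needs no access to $h$ or $c$.

*Proof.* Every scale is admissible in $\mathbb R^n$. Each $s\in\partial^cf(x)$ equals $c'(x)^Tv$ for some $v\in\partial h(c(x))$, and $\|v\|\le\|s\|/m$. Therefore
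$$f(u)-f(x)\ge\langle v,c(u)-c(x)\rangle\ge\langle s,u-x\rangle-\frac\beta{2m}\|s\|\,\|u-x\|^2.$$
This is (A2). The first inequality, with $u$ a minimizer, gives (A3). ∎

The results of [14] allow constraints, noise and nonsmooth maps $c$. Corollary 15 does not contain them; it improves their exponents under its own hypotheses.

## 6 Conclusions

On a curved Hadamard manifold, the Busemann support inequality describes a class larger than the convex functions. This class is characterized by single-valued proximal maps and by a local second-order condition. The inequality alone suffices for the optimal exponents of nonsmooth and accelerated convex optimization.

Our bounds leave three questions open. We do not know whether $\omega(A)$ can be replaced by a constant, or whether the nonsmooth rate can be attained deterministically. We also do not know whether $D$ can be replaced by the distance from $p_0$ to a minimizer, which is the quantity in the usual convex bounds.

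## 7 Appendix

*Proof of Lemma 1.* The global minimizer exists and is critical. Suppose $q_1\ne q_2$ are both critical. Let $c$ be the infimum of the levels $a$ for which they lie in one component $K_a$ of $\{\psi\le a\}$. The sets $K_a$, $a>c$, are nested, compact and connected. So $K=\bigcap_{a>c}K_a$ is a compact connected subset of $\{\psi\le c\}$ containing both points.

A critical point at level $c$ is isolated in $\{\psi\le c\}$, so it cannot belong to $K$. Hence the compact set $Z=K\cap\{\psi=c\}$ contains no critical point.

Near each point of $Z$ there is a smooth vector field along which the Clarke directional derivative of $\psi$ is negative. A partition of unity gives a compactly supported field with this property near $Z$ that vanishes at $q_1$ and $q_2$. Its flow for a short time maps $K$ onto a compact connected subset of $\{\psi<c\}$ containing $q_1$ and $q_2$. This contradicts the definition of $c$. ∎

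*Proof of Lemma 3.* Iterate $x_{k+1}=\Pi_\Omega(x_k-\gamma_kw_k)$ with $\gamma_k=2/(\mu(k+2))$, and put $a_k=\mathbb E\|x_k-p\|^2$. Using $2\beta\|x-p\|\le\mu\|x-p\|^2+\beta^2/\mu$, we get
$$a_{k+1}\le(1-\gamma_k\mu)a_k+\gamma_k\beta^2/\mu+\gamma_k^2\sigma^2.$$
Multiplying by $(k+1)(k+2)$ gives
$$(k+1)(k+2)a_{k+1}\le k(k+1)a_k+\frac{2(k+1)\beta^2+4\sigma^2}{\mu^2}.$$
Summing over $0\le k<N$ proves the lemma. ∎

*Proof of Lemma 4.* Put $w_0=z_0$ and $\theta_k=2/(k+2)$. Let $g_k$ be the approximate gradient at $v_k=(1-\theta_k)z_k+\theta_kw_k$, and set
$$w_{k+1}=\Pi_\Omega\Big(w_k-\frac{g_k}{2\theta_k}\Big),\qquad z_{k+1}=(1-\theta_k)z_k+\theta_kw_{k+1}.$$
Write $E_k=\varphi(z_k)-\varphi(z^*)$, $R_k=\|w_k-z^*\|$ and $R=\max_{k\le N}R_k$. Convexity and the quadratic upper bound at $v_k$ give
$$E_{k+1}\le(1-\theta_k)E_k+\theta_k\langle\nabla\varphi(v_k),w_{k+1}-z^*\rangle+\theta_k^2\|w_{k+1}-w_k\|^2.$$
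The projection inequality gives
$$\langle g_k,w_{k+1}-z^*\rangle\le\theta_k\big(R_k^2-R_{k+1}^2-\|w_{k+1}-w_k\|^2\big).$$
Hence
$$E_{k+1}\le(1-\theta_k)E_k+\theta_k^2(R_k^2-R_{k+1}^2)+\theta_k\delta R.$$
Divide by $\theta_k^2$ and sum, using $\theta_0=1$, $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$ and $\sum_{k<N}1/\theta_k\le N^2$. For $1\le k\le N$ this yields
$$\tfrac14(k+1)^2E_k+R_k^2\le R_0^2+\delta N^2R.$$
Thus $R\le R_0+\delta N^2$, and the right side is at most $(R_0+\delta N^2)^2$. The conclusion follows from $E_N\ge\|z_N-z^*\|^2/(4Q)$ and $N\ge8\sqrt Q$. ∎
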